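# A Nearest-Point Analysis of Saddle Flow Dynamics: Convergence without Invariance Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of You, Liu and Mallada: if a convex-concave function has an observable certificate, then every trajectory of its saddle flow converges to a saddle point. The proof identifies the limit in advance, as the point of the trajectory's closure that is nearest to the saddle point in the certificate. One convexity inequality shows that this point is an equilibrium and that the trajectory converges to it. No invariance principle, limit set or subsequence is used. The same inequality gives the exponential rate under strong convexity-strong concavity, and both proofs apply unchanged to projected flows.

## I. Introduction

Saddle flow dynamics seek a saddle point by gradient descent in one block of variables and gradient ascent in the other. Their study goes back to Arrow, Hurwicz and Uzawa [1]. Convexity-concavity alone does not make them converge, since the flow of $S(x,y)=xy$ is a rotation. You and Mallada [2], and then You, Liu and Mallada [3], showed that convergence follows from an *observable certificate*. This condition covers strict convexity-concavity, proximal regularization and state augmentation. We take its sufficiency, [3, Theorem 1], as the main theorem of [3].

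The existing proofs rest on invariance principles. In [2], [3], LaSalle's principle [5] gives convergence to a set of equilibria, and a second argument gives convergence to a point. Projections make the vector field discontinuous and call for more. The revised version [4] of [3] combines continuous dependence on initial data, invariance of $\omega$-limit sets, and an invariance principle for Carathéodory systems, following [6]. Related convergence results, obtained through monotone mappings [7], nonexpansive flows [8] and projected dynamical systems [9], also pass through limit sets.

We replace this machinery by the choice of a single point. The note contains the following.

- *Asymptotic Convergence:* We prove [3, Theorem 1] under its original hypotheses. The gradient need only be continuous, and the certificate needs no regularity. The only result quoted from the theory of differential equations is the existence of trajectories.
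- *Exponential Convergence:* We recover the rate in [3, Theorem 10] without second derivatives, and hence without its absolute continuity assumption.
- *Projected Saddle Flows:* We obtain [3, Theorems 15 and 16], which are [4, Theorems 7 and 14], from the same two proofs. The switching of the projection plays no role.

*Organization.* Section II fixes the setting. Section III proves the main theorem, and Section IV derives the exponential rate. Section V adds projections, and Section VI concludes.

*Contributions w.r.t. earlier work.* The theorems are due to [2], [3], and the inequalities we use are known. Nonexpansiveness of saddle flows reflects the monotonicity found by Rockafellar [10]; see also [7], [8]. Inequality (6) below is the Lyapunov estimate of [2], [3] with a free reference point. It is also the evolution variational inequality from which Conger, Hoffmann and Savaré [11] derive contraction, as we do in Lemma 2 and Section IV. It is standard that a nonexpansive trajectory converges to any equilibrium at which it accumulates [12, Lemma 17].

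Our contribution is the nearest-point argument of Section III-C, which we have not found in the literature on saddle flows. Locating a fixed point by minimization is an old device, familiar from the textbook proof of Edelstein's theorem [13].

*Notation.* We write $z=(x,y)$ and $w=(u,v)$ for points of $\mathbb R^n\times\mathbb R^m$. The inner product and norm are Euclidean. Vector inequalities are entrywise.

## II. Problem Formulation

Let $\mathcal D=\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed and convex, and let $S:\mathcal D\to\mathbb R$. Until Section V we take $\mathcal D=\mathbb R^n\times\mathbb R^m$.

**Definition 1 (Saddle Point).** We call $z_\star=(x_\star,y_\star)\in\mathcal D$ a saddle point of $S$ if
$$
S(x_\star,y)\le S(x_\star,y_\star)\le S(x,y_\star)\qquad\text{for all }(x,y)\in\mathcal D. \tag{1}
$$

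**Assumption 1.** The function $S$ is continuously differentiable, convex in $x$ and concave in $y$, and it has a saddle point.

The saddle flow of $S$ is
$$
\dot z=F(z),\qquad F(z):=\begin{bmatrix}-\nabla_xS(x,y)\\ +\nabla_yS(x,y)\end{bmatrix}. \tag{2}
$$
A *trajectory* is a locally absolutely continuous curve $[0,\infty)\to\mathcal D$ that satisfies the dynamics at almost every time. For (2), these are exactly the classical solutions, because $F$ is continuous.

It is convenient to express (1) through the antisymmetric gap function
$$
G(z,w):=S(x,v)-S(u,y)=-G(w,z). \tag{3}
$$
Namely,
$$
z_\star\text{ is a saddle point}\iff G(z,z_\star)\ge0\ \text{ for all }z\in\mathcal D. \tag{4}
$$
The forward implication is immediate from (1). For the converse, take $z=(x_\star,y)$ and $z=(x,y_\star)$.

## III. Asymptotic Convergence

This section states the main theorem, records the inequality it needs, and then proves it.

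### A. Observable Certificates

**Definition 2 (Observable Certificate [2], [3]).** A map $h:\mathcal D\to\mathbb R^2$ is an observable certificate of $S$ if it has two properties:

1. For some saddle point $z_\star$ and all $z\in\mathcal D$,
$$
0\le h(z)\le\begin{bmatrix}S(x_\star,y_\star)-S(x_\star,y)\\ S(x,y_\star)-S(x_\star,y_\star)\end{bmatrix}. \tag{5}
$$
2. Every trajectory along which $h$ vanishes identically is constant.

The two entries on the right of (5) sum to $G(z,z_\star)$. Hence $G(z,z_\star)=0$ implies $h(z)=0$.

**Assumption 2.** An observable certificate of $S$ exists.

**Theorem 1.** *Under Assumptions 1 and 2, every trajectory of (2) converges to a saddle point of $S$.*

### B. The Basic Inequality

**Lemma 2.** *Under Assumption 1, at every time at which a solution $z(t)$ satisfies (2),*
$$
\langle\dot z,\,z-w\rangle\le-G(z,w)\qquad\text{for all }w\in\mathcal D. \tag{6}
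$$
*Consequently, the distance between any two trajectories is non-increasing.*

*Proof.* Convexity in $x$ and concavity in $y$ give
$$
\begin{aligned}
\langle-\nabla_xS(x,y),\,x-u\rangle&\le S(u,y)-S(x,y),\\
\langle+\nabla_yS(x,y),\,y-v\rangle&\le S(x,y)-S(x,v).
\end{aligned} \tag{7}
$$
Their sum is (6). Applying (6) to each of two trajectories $z(t)$ and $w(t)$ yields, for almost every $t$,
$$
\frac{d}{dt}\,\frac12\|z-w\|^2=\langle\dot z,z-w\rangle+\langle\dot w,w-z\rangle\le-G(z,w)-G(w,z)=0.\qquad\blacksquare
$$

A trajectory starts from every point. Indeed, Peano's theorem provides a local solution of (2). By (4) and (6), its distance to a saddle point does not increase, so it extends to all $t\ge0$.

### C. The Nearest-Point Argument

*Proof of Theorem 1.* Let $z_\star$ be the saddle point in (5), and let $z(t)$ be a trajectory. Let $K$ be the closure of $\{z(s):s\ge0\}$, and **choose a point $p\in K$ nearest to $z_\star$.**

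Let $w(t)$ be the trajectory with $w(0)=p$. Since $z(s+\cdot)$ is also a trajectory, Lemma 2 gives
$$
\|z(s+t)-w(t)\|\le\|z(s)-p\|\qquad\text{for all }s,t\ge0. \tag{8}
$$
As $p\in K$, the choice of $s$ can make the right side arbitrarily small. Thus $w(t)\in K$ for every $t$, so $w(t)$ is never nearer to $z_\star$ than $p$ is. Together with (6), this gives
$$
0\le\frac12\|w(T)-z_\star\|^2-\frac12\|p-z_\star\|^2\le-\int_0^TG(w(t),z_\star)\,dt\qquad\text{for all }T\ge0 .
$$
The integrand is continuous and nonnegative, so it vanishes identically. Hence $h(w(t))\equiv0$, and the certificate forces $w(t)\equiv p$.

Now (8) says that $z(t)\to p$. Finally, (6) for the constant trajectory $p$ says that $G(\cdot,p)\ge0$, so $p$ is a saddle point by (4). $\blacksquare$

**Remark 1.** The shortest earlier route we know writes out LaSalle's principle, as in [14, Section 7.4], and then passes from convergence to a set to convergence to a point, as in [2], [3]. Both routes use the inequalities (7), the existence of trajectories and the certificate. Their remaining steps compare as follows, with $V(z)=\frac12\|z-z_\star\|^2$.

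| Limit-set proof | Proof above |
|---|---|
| A bounded trajectory has a nonempty $\omega$-limit set. | A nonempty closed set has a nearest point. |
| The limit set is invariant, by continuous dependence. | Inequality (8). |
| $V(z(t))$ has a limit, so $V$ is constant on the limit set. | Not needed, since $p$ minimizes $V$ on $K$. |
| Extract a convergent subsequence and re-center $V$ at its limit. | Inequality (8) again. |

Moreover, LaSalle's principle as stated in [5] assumes a locally Lipschitz vector field, which Assumption 1 does not supply. The revised version [4] assumes a Lipschitz gradient. The proof above needs no such condition.

**Remark 2.** By (4) and (6), the distance from a trajectory to any saddle point is non-increasing. Every saddle point is therefore a Lyapunov stable equilibrium.

## IV. Exponential Convergence

Curvature adds a quadratic term to (6), and the computation in Lemma 2 turns that term into a rate.

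**Assumption 3.** For some $\mu,q>0$, every $S(\cdot,y)$ is $\mu$-strongly convex and every $S(x,\cdot)$ is $q$-strongly concave.

**Theorem 3.** *Under Assumptions 1 and 3, the saddle point $z_\star$ is unique, and every trajectory of (2) satisfies*
$$
\|z(t)-z_\star\|\le e^{-ct}\,\|z(0)-z_\star\|,\qquad c=\min\{\mu,q\}. \tag{9}
$$

*Proof.* By Assumption 3, we may subtract $\frac\mu2\|x-u\|^2$ and $\frac q2\|y-v\|^2$ from the respective right sides of (7). Thus (6) improves to
$$
\langle\dot z,\,z-w\rangle\le-G(z,w)-\frac c2\|z-w\|^2. \tag{10}
$$
Adding (10) for two trajectories gives $\frac{d}{dt}\|z-w\|^2\le-2c\|z-w\|^2$ almost everywhere. Hence $e^{2ct}\|z(t)-w(t)\|^2$ is non-increasing. By Remark 2 we may take $w(t)\equiv z_\star$, which gives (9). Any other saddle point is also a constant trajectory, so it equals $z_\star$ by (9). $\blacksquare$

## V. Projected Saddle Flow Dynamics

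The proofs above use only three facts about the dynamics: trajectories exist, their time shifts are trajectories, and they satisfy (6) or (10). We now check these facts for projected flows.

**Definition 3 (Vector Field Projection).** Let $\Psi_{\mathcal D}$ be the nearest-point map onto $\mathcal D$. For $z\in\mathcal D$ and a vector $\xi$, set
$$
\Pi_{\mathcal D}[z,\xi]:=\lim_{\delta\to0^+}\frac{\Psi_{\mathcal D}[z+\delta\xi]-z}{\delta}.
$$

The projected saddle flow is
$$
\dot z=\Pi_{\mathcal D}[z,F(z)]. \tag{11}
$$
Since $\mathcal D$ is a product, the projection acts separately on $x$ and $y$. So (11) is the system of [3], [4], and we adopt their hypothesis for it.

**Assumption 4.** The sets $\mathcal X$ and $\mathcal Y$ are polyhedra, and $\nabla S$ is Lipschitz continuous.

We quote the same existence theorem as [3]: if $F$ is Lipschitz on a closed convex polyhedron $\mathcal D$, then a trajectory of (11) starts from every point of $\mathcal D$ [15, Theorem 2.5]. This is our only use of Assumption 4.

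The next inequality is [3, Lemma 13], which we prove directly.

**Lemma 4.** *For all $z,w\in\mathcal D$ and every vector $\xi$,*
$$
\langle\Pi_{\mathcal D}[z,\xi],\,z-w\rangle\le\langle\xi,\,z-w\rangle .
$$

*Proof.* The nearest-point map onto a closed convex set is nonexpansive, and it fixes $w$. Therefore
$$
\|\Psi_{\mathcal D}[z+\delta\xi]-w\|^2\le\|z+\delta\xi-w\|^2\qquad\text{for }\delta\ge0,
$$
with equality at $\delta=0$. Comparing right derivatives at $\delta=0$ gives the claim. $\blacksquare$

**Theorem 5.** *Suppose that Assumptions 1 and 4 hold.*

1. *If $S$ has an observable certificate along the trajectories of (11), then every trajectory of (11) converges to a saddle point in $\mathcal D$.*
2. *If Assumption 3 holds, then the saddle point is unique and every trajectory of (11) satisfies (9).*

*Proof.* Trajectories exist by the quoted theorem, and their time shifts are trajectories because (11) is autonomous. At every time at which (11) holds, Lemma 4 gives
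$$
\langle\dot z,z-w\rangle\le\langle F(z),z-w\rangle\qquad\text{for all }w\in\mathcal D.
$$
So (7) again yields (6), and under Assumption 3 it yields (10). The rest of Lemma 2, Remark 2, and the proofs of Theorems 1 and 3 now apply word for word. $\blacksquare$

**Remark 3.** In part 1, observability refers to the projected flow. This is how it is used in the proof in [3] and how it is stated in [4]. Observability along (2) would not suffice. Take
$$
S(x_1,x_2,y)=(x_1+x_2)y+\tfrac12x_2^2,\qquad z_\star=0,\qquad h=\big(0,\tfrac12x_2^2\big).
$$
Along (2), $x_2\equiv0$ forces $y\equiv0$ and then $x_1\equiv0$, so $h$ is a certificate. On $\mathcal X=\mathbb R\times\{0\}$ and $\mathcal Y=\mathbb R$, however, (11) is the rotation $\dot x_1=-y$, $\dot y=x_1$.

## VI. Conclusion

Under an observable certificate, a saddle flow trajectory converges to the point of its closure that is nearest to the certificate's saddle point. The flow cannot move that point any nearer, so the certificate makes it an equilibrium, and nonexpansiveness makes it the limit. The argument needs only the existence of trajectories and the first-order inequality (6), so it treats unconstrained and projected flows alike.
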